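# WEAK CONJUGATE DUALITY FOR STABLE VECTOR OPTIMIZATION PROBLEMS: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this work, a short proof is given for the strong duality theorem of Küçük, Atasever Güvenç and Küçük: if the ordering cone has nonempty interior and a vector optimization problem is stable, then its infimal set equals the supremal set of its weak conjugate dual problem. The problem need not be convex, and infinite optimal values are allowed. Besides the definitions, the proof uses a single lemma, proved here in a few lines: every point is comparable with some infimal point of any given set. Biconjugate maps, rules for iterated infima and the lattice of infimal sets are not needed. Furthermore, stability is shown to be equivalent to strong duality with dual attainment.

**Key words:** weak conjugate duality, weak subdifferential, infimal set, stability, nonconvex vector optimization

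**Mathematics Subject Classification:** 90C46, 49N15, 90C29, 49J52

## 1 Introduction

In the scalar duality theory of Fenchel [4] and Rockafellar [13], a subgradient of the value function at the origin closes the duality gap. A nonconvex value function may have no affine support. For this reason, Azimov and Gasimov [1, 2] added a norm term to the linear functionals and built a dual problem from the resulting weak conjugates. A related scalar theory was recently developed by García-Castaño and Melguizo-Padial [5].

For vector problems, Tanino and Sawaragi [16] related subgradients of the value map to dual solutions. Nieuwenhuis [12] and Tanino [14] introduced infimal and supremal sets, and Tanino [15] based a conjugate duality theory on them. Küçük, Atasever Güvenç and Küçük [9] combined these sets with weak conjugacy. Their main result [9, Theorem 5.7] is that stability of the primal problem implies strong duality.

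The proof in [9] passes through the weak biconjugate of the value map. One theorem identifies this biconjugate at the origin with the dual optimal set [9, Theorem 5.5]. Another identifies it with the primal optimal set [9, Theorem 4.5], by means of a Fenchel inequality, a conjugate description of subgradients and Tanino's decomposition of the ordered space.

The shortest earlier argument of this type known to us is that of Hernández, Löhne, Rodríguez-Marín and Tammer [7, Theorem 3.7], for a Lagrange dual problem with the optimal values $\pm\infty$ excluded. It avoids biconjugates, but it draws on the theory of self-infimal sets [10, 11]. It uses a formula for iterated infima, the decomposition of the space, a resulting description of the lattice order, and weak duality in that lattice. It then proves the reverse lattice inequality.

In this article, the theorem of [9] is proved without either apparatus. We show that each primal infimal point is a weakly maximal dual value, which gives one inclusion. The other inclusion follows at once, since every point is comparable with a primal infimal point, whereas distinct supremal points are never comparable. Only the primal sets need an existence lemma, and infinite values need no separate treatment in the duality proof.

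The underlying ideas have precedents. That a subgradient turns a primal optimal value into a dual value appears in [16] and [7, Lemma 3.3]. Our lemma is a form of the decomposition in [12, 14]. The last step is akin to the fact that nested "partition-style" sets coincide, see Dinh and Long [3, Proposition 2.3]. The contribution here is the reduction of the whole proof to that one lemma. No result from the literature is used in the proofs.

Section 2 contains the order notions and the lemma. Section 3 recalls the dual problem and stability. Section 4 proves weak and strong duality and closes with a characterization of stability and two examples.

## 2 Mathematical Preliminaries

In this section, we fix the notation and prove the only auxiliary result that is needed.

Let $Y$ be a real topological vector space ordered by a closed, convex, pointed cone $C$ with $\operatorname{int}C\neq\emptyset$. For $a,b\in Y$, write $a<b$ if $b-a\in\operatorname{int}C$. Put $\overline Y=Y\cup\{\pm\infty\}$, where $-\infty$ is below every other point, $+\infty$ is above every other point, and $\pm\infty+y=\pm\infty$ for $y\in Y$. The relation $<$ on $\overline Y$ is transitive. It is preserved by adding an element of $Y$ and reversed by $y\mapsto-y$. Points $a,b\in\overline Y$ are called *comparable* if $a<b$, $a=b$ or $b<a$.

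**Definition 2.1** ([15]). For $S\subseteq\overline Y$, let

$$A(S)=\{y\in\overline Y\mid s<y\text{ for some }s\in S\},\qquad B(S)=\{y\in\overline Y\mid y<s\text{ for some }s\in S\},$$

and write $A(y)$, $B(y)$ when $S=\{y\}$. The infimum, supremum and weak maximum of $S$ are

$$\begin{aligned}
\operatorname{Inf}S&=\{y\in\overline Y\mid y\notin A(S),\ A(y)\subseteq A(S)\},\\
\operatorname{Sup}S&=\{y\in\overline Y\mid y\notin B(S),\ B(y)\subseteq B(S)\},\\
\operatorname{wmax}S&=S\setminus B(S).
\end{aligned}$$

Lemma 2.2 finds an infimal point by moving along an interior direction of $C$. This is the familiar device behind the scalarizing functional of Gerth and Weidner [6].

**Lemma 2.2.** *Let $S\subseteq\overline Y$ and $y\in\overline Y$. Then $y$ is comparable with some $m\in\operatorname{Inf}S$. If $y\in A(S)$, then $m<y$.*

*Proof.* Since $\pm\infty$ are comparable with all points, we may assume $y\in Y$ for the first assertion. Fix $e\in\operatorname{int}C$, and put $y_t=y+te$ for $t\in\mathbb R$ and $y_{\pm\infty}=\pm\infty$. Every $y_t$ is comparable with $y$.

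For each $w\in\overline Y$, the sets $\{t\mid w<y_t\}$ and $\{t\mid y_t<w\}$ are open in $[-\infty,+\infty]$. This is clear for $w=\pm\infty$. For $w\in Y$, it holds because $\operatorname{int}C$ is open and $(y_t-w)/t=e+(y-w)/t\in\operatorname{int}C$ for large $|t|$.

Hence $\{t\mid y_t\notin A(S)\}$ is closed. It contains $-\infty$, so it has a largest element $\tau$. Put $m=y_\tau$, so that $m\notin A(S)$. If $m<w$, then $\tau<+\infty$ and, by openness, $y_t<w$ for some $t>\tau$. As $y_t\in A(S)$, we get $w\in A(S)$. Thus $m\in\operatorname{Inf}S$.

Finally, if $y\in A(S)$, then $y=m$ or $y<m$ would give $m\in A(S)$. So $m<y$. ∎

## 3 Weak Conjugate Dual Problem and Stability

In this section, the definitions of [9] are recalled and written in the form in which they will be used.

Let $X$ be a real normed space and $Z$ a real locally convex space. Let $|||\cdot|||:Z\to C$ be a vectorial norm [8]; of its properties we need only $|||0|||=0$. Given $f:X\to\overline Y$, consider the problem

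$$(VOP)\qquad\text{minimize } f(x)\quad\text{s.t. } x\in X,$$

and a perturbation function $\varphi:X\times Z\to\overline Y$ with $\varphi(x,0)=f(x)$ for all $x\in X$. Put

$$P=\{\varphi(x,0)\mid x\in X\},\qquad \Phi(z)=\operatorname{Inf}\{\varphi(x,z)\mid x\in X\}.$$

The set-valued map $\Phi$ is the value map, and $\operatorname{Inf}(VOP)=\operatorname{Inf}P=\Phi(0)$.

The dual variables are the pairs $\lambda=(V,d)\in\Lambda=L(Z,Y)\times\mathbb R_+$. For each of them, put

$$p_\lambda(z)=d\,|||z|||-V(z),\qquad M_\lambda=\{\varphi(x,z)+p_\lambda(z)\mid x\in X,\ z\in Z\}.$$

Since $p_\lambda$ takes values in $Y$, the sum $+\infty-\infty$ never occurs.

**Definition 3.1** ([9]). The weak conjugate dual problem $(D^w)$ asks for the set

$$\operatorname{Sup}(D^w)=\operatorname{Sup}\bigcup_{(V,d)\in\Lambda}[-\varphi^w(\mathbf 0,V,d)],$$

where

$$\varphi^w(\mathbf 0,V,d)=\operatorname{Sup}\{-d\,|||z|||+V(z)-\varphi(x,z)\mid x\in X,\ z\in Z\}.$$

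As $y\mapsto-y$ reverses the order, $-\varphi^w(\mathbf 0,V,d)=-\operatorname{Sup}(-M_\lambda)=\operatorname{Inf}M_\lambda$. Thus $\operatorname{Sup}(D^w)=\operatorname{Sup}D$, where

$$D=\bigcup_{\lambda\in\Lambda}\operatorname{Inf}M_\lambda$$

is the set of dual values.

**Definition 3.2** ([9]). Let $y\in\Phi(0)$. A pair $\lambda=(V,d)\in\Lambda$ is a weak subgradient of $\Phi$ at $(0,y)$ if

$$-y\in\operatorname{wmax}\bigcup_{z\in Z}\big[V(z)-d\,|||z|||-\Phi(z)\big].$$

The problem $(VOP)$ is stable if such a pair exists for every $y\in\Phi(0)$.

Taking $z=0$ shows that $-y$ always belongs to this union. So $\lambda$ is a weak subgradient at $(0,y)$ exactly when

$$\text{there are no } z\in Z \text{ and } m\in\Phi(z) \text{ with } m<y-p_\lambda(z). \tag{3.1}$$

## 4 Weak Conjugate Duality in Vector Optimization

In this section, both duality theorems are proved under the assumptions of Sections 2 and 3. Weak duality comes from the inclusion $P\subseteq M_\lambda$, which holds because $p_\lambda(0)=0$.

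**Theorem 4.1** (Weak Duality Theorem). *Let $y\in P\cup\operatorname{Inf}(VOP)$. Then $A(y)\subseteq A(M_\lambda)$ for all $\lambda\in\Lambda$, and $y$ is below no point of $D$ or of $\operatorname{Sup}(D^w)$.*

*Proof.* We have $A(y)\subseteq A(P)\subseteq A(M_\lambda)$, and the last set is disjoint from $\operatorname{Inf}M_\lambda$. So $y\notin B(D)$. Moreover, $B(\operatorname{Sup}D)\subseteq B(D)$ by Definition 2.1. ∎

Theorem 4.2 is [9, Theorem 5.7], with the addition that every dual optimal value is attained.

**Theorem 4.2** (Strong Duality Theorem). *If $(VOP)$ is stable, then*

$$\operatorname{Inf}(VOP)=\operatorname{wmax}D=\operatorname{Sup}(D^w).$$

*Proof.* Let $y\in\operatorname{Inf}P$, and choose $\lambda$ satisfying (3.1). If $y\in A(M_\lambda)$, then $\varphi(x,z)<y-p_\lambda(z)$ for some $(x,z)$. Lemma 2.2 then gives $m\in\Phi(z)$ with $m<y-p_\lambda(z)$, contrary to (3.1). So $y\notin A(M_\lambda)$.

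By Theorem 4.1, $A(y)\subseteq A(M_\lambda)$ and $y\notin B(D)$. Hence $y\in\operatorname{Inf}M_\lambda\subseteq D$ and $y\in\operatorname{wmax}D$. Since $y\in D$ implies $B(y)\subseteq B(D)$, we obtain

$$\operatorname{Inf}P\subseteq\operatorname{wmax}D\subseteq\operatorname{Sup}D.$$

Conversely, let $u\in\operatorname{Sup}D$. By Lemma 2.2, $u$ is comparable with some $y\in\operatorname{Inf}P\subseteq\operatorname{Sup}D$. Neither of these two supremal points is below the other, since the lower one would then belong to $B(D)$. Thus $u=y\in\operatorname{Inf}P$. ∎

This completes the proof of the main theorem. Corollary 4.3 shows that its conclusion, with attainment included, characterizes stability; compare [7, Lemma 3.3].

**Corollary 4.3.** *The following are equivalent:*

i) *$(VOP)$ is stable;*

ii) $\operatorname{Inf}(VOP)=\operatorname{wmax}D=\operatorname{Sup}(D^w)$;

iii) $\operatorname{Inf}(VOP)\subseteq D$.

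*Proof.* Theorem 4.2 gives i) ⇒ ii), and ii) ⇒ iii) is clear. Assume iii), let $y\in\operatorname{Inf}P$, and choose $\lambda$ with $y\in\operatorname{Inf}M_\lambda$. If $m<y-p_\lambda(z)$ for some $z$ and $m\in\Phi(z)$, then the definition of $\Phi(z)$ gives $x$ with $\varphi(x,z)<y-p_\lambda(z)$. This means $y\in A(M_\lambda)$, a contradiction. So (3.1) holds. ∎

As an illustration, we verify strong duality for the weak Fenchel dual problem of [9, Example 6.1] without computing the value map.

**Example 4.4.** Let $X=Z=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $|||z|||=(|z|,|z|)$. Let $\varphi(x,z)=(x+z,-|x+z|)$ for $x\ge-1$, and $\varphi(x,z)=+\infty$ otherwise. For $\lambda=(0,1)$ and $x\ge-1$,

$$\varphi(x,z)+p_\lambda(z)-\varphi(x,0)=\big(z+|z|,\ |x|+|z|-|x+z|\big)\in C.$$

Together with $P\subseteq M_\lambda$, this gives $A(M_\lambda)=A(P)$. Hence $\operatorname{Inf}P=\operatorname{Inf}M_\lambda\subseteq D$. By Corollary 4.3, the problem is stable and strong duality holds.

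Example 4.5 shows that attainment cannot be omitted from Corollary 4.3 ii).

**Example 4.5.** Let $X=Y=Z=\mathbb R$, $C=\mathbb R_+$, $|||z|||=|z|$ and $\varphi(x,z)=-\sqrt{|z|}$. For $\lambda=(v,d)$, the set $\operatorname{Inf}M_\lambda$ is $\{-1/(4(d-|v|))\}$ if $d>|v|$, and $\{-\infty\}$ otherwise. So $D=[-\infty,0)$ and $\operatorname{Sup}(D^w)=\{0\}=\operatorname{Inf}(VOP)$. However, $0\notin D$, so the problem is not stable.

## 5 Concluding Remarks

In this study, strong duality for stable problems was derived from the definitions and Lemma 2.2 alone. About the functions $p_\lambda$, the proofs use only that they take values in $Y$ and vanish at $0$. Therefore Theorems 4.1 and 4.2 and Corollary 4.3 remain true when $X$ is any set, $Z$ is any set with a distinguished point $0$, and $(p_\lambda)$ is any family of such functions, provided that stability is defined by (3.1). In particular, the choice $p_V=-V$ covers Tanino's conjugate dual problem [15] for vector valued perturbation functions.

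## References

[1] A.Y. Azimov and R.N. Gasimov, Stability and duality of nonconvex problems via augmented Lagrangian, *Cybernet. Systems Anal.* 38 (2002) 412–421.

[2] A.Y. Azimov and R.N. Gasimov, On weak conjugacy, weak subdifferentials and duality with zero gap in nonconvex optimization, *Int. J. Appl. Math.* 1 (1999) 171–192.

[3] N. Dinh and D.H. Long, A perturbation approach to vector optimization problems: Lagrange and Fenchel-Lagrange duality, arXiv:2105.14312 (2021).

[4] W. Fenchel, On conjugate convex functions, *Canad. J. Math.* 1 (1949) 73–77.

[5] F. García-Castaño and M.Á. Melguizo-Padial, Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization, arXiv:2607.13495 (2026).

[6] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990) 297–320.

[7] E. Hernández, A. Löhne, L. Rodríguez-Marín and C. Tammer, Lagrange duality, stability and subdifferentials in vector optimization, arXiv:1211.0419 (2012).

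[8] J. Jahn, *Vector Optimization*, Springer, Heidelberg, 2004.

[9] Y. Küçük, İ. Atasever Güvenç and M. Küçük, Weak conjugate duality for nonconvex vector optimization, *Pac. J. Optim.* 13 (2017) 75–103.

[10] A. Löhne, *Vector Optimization with Infimum and Supremum*, Springer, Berlin, 2011.

[11] A. Löhne and C. Tammer, A new approach to duality in vector optimization, *Optimization* 56 (2007) 221–239.

[12] J.W. Nieuwenhuis, Supremal points and generalized duality, *Math. Operationsforsch. Statist. Ser. Optim.* 11 (1980) 41–59.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[14] T. Tanino, On supremum of a set in a multi-dimensional space, *J. Math. Anal. Appl.* 130 (1988) 386–397.

[15] T. Tanino, Conjugate duality in vector optimization, *J. Math. Anal. Appl.* 167 (1992) 84–97.

[16] T. Tanino and Y. Sawaragi, Conjugate maps and duality in multiobjective optimization, *J. Optim. Theory Appl.* 31 (1980) 473–499.
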